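\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{p}}
\newcommand{\sumi}{\sum_{i=1}^n}
\newcommand{\SZ}{\Sigma^{Z^\ast}}
\newcommand{\ta}[1]{\tilde\alpha_n^{(#1)}}
\newcommand{\tb}[1]{\tilde\beta_n^{(#1)}}
\newcommand{\tbs}[1]{\tilde\beta_n^{\ast(#1)}}
\newcommand{\tu}[1]{\tilde u_n^{(#1)}}
\newcommand{\tv}[1]{\tilde v_n^{(#1)}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

\title[Adaptive Ridge Asymptotics]{A Short Proof of Adaptive Ridge Asymptotics in Heteroscedastic Regression}
\author{Claude}
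\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the limit theorems of Ho and Masuda for adaptive ridge estimation in a linear model with log-linear variance. A pointwise inequality for the logarithm lets tightness take the place of all moment bounds on the estimators, and the normal equations then give both the expansions and the shrinkage of the iterates. The argument also corrects the original limit formulas for the variance parameter. They omit a term that vanishes for symmetric noise, and we show by example that they are false without it.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Suppose that we observe
\begin{equation}\label{model}
Y_i=X_i^T\alpha_0+e^{\frac12Z_i^T\beta_0}\ep_i,\qquad i=1,\dots,n,
\end{equation}
with non-random covariates $X_i\in\R^p$ and $Z_i\in\R^q$ of fixed dimensions and i.i.d.\ errors $\ep_i$. In matrix form, $Y=X\alpha_0+D_n(\beta_0)\ep$, where $D_n(\beta):=\diag(e^{\frac12Z_1^T\beta},\dots,e^{\frac12Z_n^T\beta})$. Both $\alpha_0$ and $\beta_0$ may have zero components.

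Harvey (1976) \cite{Harvey} studied the estimation of $\beta_0$ by regressing log squared residuals on $Z$. The adaptive ridge (AR) of Frommlet and Nuel (2016) \cite{FN} approaches a sparse fit through repeated reweighting of a ridge penalty, and Dai et al.\ (2018) \cite{Dai} proved oracle properties for the limit of that iteration. Ho and Masuda (2024) \cite{HM} combined the two procedures. Their main result expands the estimators after any fixed number of iterations \cite[Theorem 3.8]{HM}. It rests on a limit theorem for the initial estimators \cite[Theorem 3.5]{HM} and is followed by a shrinkage theorem \cite[Theorem 3.11]{HM}.

The difficulty is that the logarithm is singular at zero and every residual depends on the whole sample. The proof in \cite{HM}, the only one we know of, separates the estimator from the errors by H\"older's inequality. It therefore needs uniform moment bounds of all orders for each iterate, which are obtained from moment convergence in the central limit theorem and the Sobolev and Burkholder inequalities. The penalty is treated by block inversion and, for shrinkage, by a separate spectral argument.

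This note proves all three theorems without those steps. We bound the error in the logarithms pathwise, so that the estimator factors out of the sum and only has to be tight. The singularity costs one factor of $\log n$. As for the penalty, its only non-negligible part is positive semidefinite and annihilates the true parameter. Hence one linear equation gives tightness, the expansion and the shrinkage together. The errors need no positive moment beyond the second, and the weak limits of the iterates of $\alpha$, left unidentified in \cite{HM}, come out of the proof.

Our statements depart from the printed ones in two places, because the printed ones are false there.
\begin{enumerate}
\item The $\sqrt n$-asymptotics for $\beta$ in \cite{HM} lack a term proportional to $\E[1/\ep_1]$. We prove the corrected formulas for all errors allowed there, and recover the original formulas when this term vanishes, as it does for symmetric errors.
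\item The expansion of the iterates of $\alpha$ and the shrinkage theorem are printed without some hypotheses that their proofs in \cite{HM} use, notably those that make the estimators of $\beta$ consistent. We write these hypotheses out.
\end{enumerate}

Several ingredients have precedents. That a preliminary fit of the mean can affect a variance estimator under asymmetric errors is known from Davidian and Carroll (1987) \cite{DC}. Expanding estimated weights about their limit is standard in weighted least squares; see Romano and Wolf (2017) \cite{RW}. Shrinkage is derived from the normal equations in \cite{Dai,HM}, and Cubadda et al.\ (2026) \cite{CMP}, among others, read these equations one coordinate at a time at the fixed point. Controlling a sum of logarithms through a polynomial lower bound on the smallest argument is familiar from random matrix theory, as in Tao and Vu (2008) \cite{TV}.

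Section \ref{sec2} recalls the estimators and Section \ref{sec3} states the assumptions and theorems. Section \ref{sec4} gives a counterexample for each of the two departures, and Section \ref{sec5} records what remains open. The proofs are in the Appendices and use no result of \cite{HM}.

\section{Construction of the Adaptive Ridge Estimators}\label{sec2}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lesssim$ for an inequality up to a non-random constant independent of $n$. Put
\[
c_0:=\E[\log\ep_1^2],\qquad Z^\ast:=(Z,\mathbf 1_n),\qquad \beta_0^\ast:=(\beta_0^T,c_0)^T,
\]
and let $L_n(\alpha)\in\R^n$ have entries $\log(Y_i-X_i^T\alpha)^2$. For a vector $\theta$ of any dimension $d$, let $T(\theta):=\diag(\theta_1^{-2},\dots,\theta_d^{-2})$.

The tuning matrices $\Psi_n$, $\Omega_n^\ast$, $\Lambda_n=\diag(\lambda_{nj})$ and $\Gamma_n^\ast=\diag(\gamma_{nj})$ are non-random, diagonal and positive semidefinite. The scheme of \cite{HM} starts from
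\begin{equation}\label{init}
\ta0:=(X^TX+\Psi_n)^{-1}X^TY,\qquad
\tbs0:=(Z^{\ast T}Z^\ast+\Omega_n^\ast)^{-1}Z^{\ast T}L_n(\ta0).
\end{equation}
With $\tb k$ denoting the first $q$ coordinates of $\tbs k$, it continues for $k\ge1$ by
\begin{align}
\ta k&:=\Big(X^TD_n^{-2}(\tb{k-1})X+\Lambda_nT(\ta{k-1})\Big)^{-1}X^TD_n^{-2}(\tb{k-1})Y,\label{stepa}\\
\tbs k&:=\Big(Z^{\ast T}Z^\ast+\Gamma_n^\ast T(\tbs{k-1})\Big)^{-1}Z^{\ast T}L_n(\ta k).\label{stepb}
\end{align}
The rescaled errors are $\tu k:=\sqrt n(\ta k-\alpha_0)$ and $\tv k:=\sqrt n(\tbs k-\beta_0^\ast)$.

\begin{rem}
Like \cite{HM}, we write the proofs for iterates with no vanishing coordinate. If a coordinate does vanish, define the inverse matrices involving $T$ by continuity and read $0/0$ as $0$ in Theorem \ref{thm3}. Nothing changes, because the error bounds in Lemma \ref{lemridge} are uniform in the previous estimates of the zero components.
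\end{rem}

\section{Main results}\label{sec3}
\subsection{Assumptions}
\begin{assump}\label{A1}
The following limits exist and are positive definite:
\[
\frac{X^TX}{n}\to\Sigma^X,\qquad
\frac{X^TD_n^{\pm2}(\beta_0)X}{n}\to\Sigma^X_\pm,\qquad
\frac{Z^{\ast T}Z^\ast}{n}\to\SZ.
\]
\end{assump}

\begin{assump}\label{A2}
The sequences $(X_i)$ and $(Z_i)$ are bounded.
\end{assump}

\begin{assump}\label{A3}
$\E[\ep_1]=0$, $\var[\ep_1]=1$, and $\E[|\ep_1|^{-s}]<\infty$ for $0<s<1$.
\end{assump}

\begin{assump}\label{A4}
To each $k\ge0$ corresponds an $a\in(0,1)$ with
\[
\limsup_{n\to\infty}\,\max_{i\le n}\,\E\big[|Y_i-X_i^T\ta k|^{-a}\big]<\infty.
\]
\end{assump}

These are the four assumptions of \cite{HM}, with the uniform eigenvalue bounds dropped from the first and the moments of order above two dropped from the third. As there, the $\sqrt n$-asymptotics for $\beta$ use the further condition
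\begin{equation}\label{M}
\E\big[|\ep_1|^{-(1+\tau)}\big]<\infty\quad\text{for some }\tau>0.
\end{equation}

\subsection{Asymptotic results for $\ta0$ and $\tbs0$}
Set $\sigma_i:=e^{\frac12Z_i^T\beta_0}$ and $x_i:=X_i/\sigma_i$, both of which are bounded. The variance $\nu^2:=\var[\log\ep_1^2]$ is finite by Assumption \ref{A3}. Under Assumptions \ref{A1} to \ref{A3}, the Lindeberg central limit theorem, applied to i.i.d.\ variables with bounded weights, gives
\begin{equation}\label{clt}
\begin{aligned}
\Pi_n^X&:=\frac1{\sqrt n}\sumi x_i\ep_i\cil N(0,\Sigma_-^X),\\
\Pi_n^Z&:=\frac1{\sqrt n}\sumi Z_i^\ast(\log\ep_i^2-c_0)\cil N(0,\nu^2\SZ).
\end{aligned}
\end{equation}
Under \eqref{M}, we also define the bounded non-random matrices
\[
B_n:=\frac{2\,\E[1/\ep_1]}{n}\sumi Z_i^\ast x_i^T,
\]
which are zero for symmetric errors.

\begin{thm}[cf.\ {\cite[Theorem 3.5]{HM}}]\label{thm1}
Let Assumptions \ref{A1} to \ref{A3} hold and let $\Psi_n/\sqrt n\to\Psi_0$.
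\begin{enumerate}
\item[(a)] $\tu0\cil N\big(-(\Sigma^X)^{-1}\Psi_0\alpha_0,\ (\Sigma^X)^{-1}\Sigma_+^X(\Sigma^X)^{-1}\big)$.
\item[(b)] Under Assumption \ref{A4} and $\Omega_n^\ast/\sqrt n\to0$, we have $n^c(\tbs0-\beta_0^\ast)=O_p(1)$ for every $c\in[0,1/2)$. In particular, $\tbs0$ is consistent.
\item[(c)] Under the conditions of (b) and \eqref{M},
\begin{equation}\label{v0}
\tv0=(\SZ)^{-1}\big(\Pi_n^Z-B_n\tu0\big)+o_p(1).
\end{equation}
When $B_n\to0$, this gives
\begin{equation}\label{v0normal}
\tv0\cil N\big(0,\nu^2(\SZ)^{-1}\big).
\end{equation}
\end{enumerate}
\end{thm}

Part (a) is classical; compare Knight and Fu (2000) \cite{KF}.

\subsection{Notation under sparsity}
A coordinate is called \emph{null} if the corresponding component of the true parameter, $\alpha_0$ or $\beta_0^\ast$ according to context, is zero. The subscript $\circ$ on a vector extracts its null coordinates. We write $T_\circ(w)$ for the full-size diagonal matrix whose $j$th entry is $w_j^{-2}$ if $j$ is null and $0$ otherwise. Thus $\Lambda_0T_\circ(\cdot)$ and $\Gamma_0^\ast T_\circ(\cdot)$ are the block matrices of \cite[Theorem 3.8]{HM}.

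\subsection{Asymptotic results for $\ta k$ and $\tbs k$}
\begin{thm}[cf.\ {\cite[Theorem 3.8]{HM}}]\label{thm2}
Let Assumptions \ref{A1} to \ref{A3} hold, let $\Psi_n/\sqrt n\to\Psi_0$ and $\Lambda_n\to\Lambda_0$, and fix $k\ge1$.
\begin{enumerate}
\item[(a)] If $\tb0,\dots,\tb{k-1}$ are consistent, then
\begin{equation}\label{uk}
\tu k=\Big(\Sigma_-^X+\Lambda_0T_\circ(\tu{k-1})\Big)^{-1}\Pi_n^X+o_p(1).
\end{equation}
\item[(b)] Under Assumption \ref{A4}, $\Omega_n^\ast/\sqrt n\to0$ and $\Gamma_n^\ast/\sqrt n\to0$, the consistency required in (a) holds, and
\begin{equation}\label{ratek}
n^c\big(\tbs k-\beta_0^\ast\big)=O_p(1)\quad\text{for every }c\in[0,1/2).
\end{equation}
\item[(c)] Under the conditions of (b) and \eqref{M},
\begin{equation}\label{vk}
\tv k=\Big(\SZ+\Gamma_n^\ast T_\circ(\tv{k-1})\Big)^{-1}\big(\Pi_n^Z-B_n\tu k\big)+o_p(1).
\end{equation}
When $\Gamma_n^\ast\to\Gamma_0^\ast$ and $B_n\to0$, this gives
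\begin{equation}\label{vk0}
\tv k=\Big(\SZ+\Gamma_0^\ast T_\circ(\tv{k-1})\Big)^{-1}\Pi_n^Z+o_p(1).
\end{equation}
\end{enumerate}
\end{thm}

The last theorem concerns diverging penalties. Each part presumes that the parameter in question has a null coordinate.

\begin{thm}[cf.\ {\cite[Theorem 3.11]{HM}}]\label{thm3}
Let Assumptions \ref{A1} to \ref{A3} hold, let $\Psi_n/\sqrt n\to\Psi_0$ and $\Lambda_n/\sqrt n\to0$, and fix $k\ge0$.
\begin{enumerate}
\item[(a)] If $\tb0,\dots,\tb k$ are consistent and $\min_j\lambda_{nj}\to\infty$, then
\[
\|\tilde\alpha_{n\circ}^{(k+1)}\|\big/\|\tilde\alpha_{n\circ}^{(k)}\|\cip0.
\]
\item[(b)] Under Assumption \ref{A4}, $\Omega_n^\ast/\sqrt n\to0$ and $\Gamma_n^\ast/\sqrt n\to0$, the consistency required in (a) holds. If moreover $\min_j\gamma_{nj}/n^c\to\infty$ for some $c>0$, then
\[
\|\tilde\beta_{n\circ}^{\ast(k+1)}\|\big/\|\tilde\beta_{n\circ}^{\ast(k)}\|\cip0.
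\]
Under \eqref{M}, one may take $c=0$.
\end{enumerate}
\end{thm}

\section{Examples}\label{sec4}
This section justifies the two departures from \cite{HM} and is not used in the proofs. Let $\xi$ equal $2$ with probability $1/5$ and $-1/2$ with probability $4/5$, so that $\E[\xi]=0$, $\E[\xi^2]=1$ and $\E[1/\xi]=-3/2$. In both examples $q=1$, $Z_i=(-1)^i$, and the errors are distributed as
\[
(\xi+\eta U)\big/\sqrt{1+\eta^2/3},
\]
where $U$ is uniform on $[-1,1]$ and independent of $\xi$, and $0<\eta<1/4$. These errors are standardized, have a bounded density, and are bounded away from zero and infinity in absolute value. In particular, all their positive and negative moments are finite. Both designs below also satisfy the eigenvalue bounds of \cite{HM} on any bounded parameter domain.

\subsection{The term $B_n$ cannot be omitted}
In \cite{HM}, \eqref{v0normal} and \eqref{vk0} are asserted without the condition $B_n\to0$. Take $X_i=Z_i^\ast=((-1)^i,1)^T$, $\beta_0=0$, and all tuning matrices zero. Every limit in Assumption \ref{A1} is then $I_2$.

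At every iteration the fitted values are the sample means of the two parity classes. So the iterates do not depend on $k$, and the $i$th residual is $\ep_i$ minus the average error in its class. For $n\ge4$, the coefficient of $\ep_i$ in this residual is at least $1/2$. The residuals therefore have uniformly bounded densities, and Assumption \ref{A4} holds for every $k$ with $a=1/2$.

With $\mu:=\E[1/\ep_1]$, we have $B_n\to2\mu I_2$ and $\tu0=n^{-1/2}\sum_iZ_i^\ast\ep_i+o_p(1)$. By \eqref{v0},
\[
\tv k=\tv0\cil N\big(0,\var[\log\ep_1^2-2\mu\ep_1]\,I_2\big),
\]
whereas \eqref{v0normal} and \eqref{vk0} would both give $N(0,\nu^2I_2)$. As $\eta\to0$,
\[
\var[\log\ep_1^2-2\mu\ep_1]\to\tfrac4{25}\big(\log16+\tfrac{15}2\big)^2\approx16.88,
\qquad
\nu^2\to\tfrac4{25}(\log16)^2\approx1.23.
\]
Both assertions thus fail for small $\eta$. The slip is in the last paragraph of \cite[Appendix A]{HM}, where the choice $s=1$ bounds the term $M_{1,n}$ by $O_p(n^{-1/2})$ and not by $o_p(n^{-1/2})$.

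\subsection{Consistency of the weights cannot be omitted}
In \cite{HM}, \eqref{uk} is printed with no condition on the estimators of $\beta$, although its proof invokes their consistency. Take $X_i=1$, $\alpha_0=\beta_0=1$, $\Psi_n=\Lambda_n=0$ and $\Omega_n^\ast=n^2I_2$. The entries of $L_n(\ta0)$ are uniformly bounded with probability tending to one, so $\tb0=O_p(1/n)$. Hence $\tu1=\tu0+o_p(1)\cil N(0,\cosh1)$, whereas \eqref{uk} would give $N(0,1/\cosh1)$.

\section{Discussion and Concluding Remarks}\label{sec5}
Assumption \ref{A4} is used once, in Lemma \ref{lemlog}, to show that the smallest absolute residual exceeds some fixed negative power of $n$ with probability tending to one. This weaker property can replace it throughout. If $\E[\ep_1^{-2}]<\infty$, the assumption can be deleted. Indeed, then $\sqrt n\min_{i\le n}|\ep_i|\to\infty$ in probability, so the property follows from the tightness of $\tu k$.

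We do not know whether Assumption \ref{A4} can be deleted in general. Nor do we settle the question, raised in \cite{HM}, of $\sqrt n$-asymptotics for $\beta$ without \eqref{M}. Section \ref{sec4} shows that any answer must allow for the asymmetry of the errors.

\appendix
\section{Proof of Theorem \ref{thm1}}\label{secA}
The noise enters the regression of the log squared residuals through
\[
W_n^{(k)}:=n^{-1/2}Z^{\ast T}\big(L_n(\ta k)-Z^\ast\beta_0^\ast\big).
\]

\begin{lem}\label{lemlog}
Let Assumptions \ref{A1} to \ref{A4} hold and suppose that $\tu k=O_p(1)$. Then $W_n^{(k)}=O_p(n^\delta)$ for every $\delta>0$. Under \eqref{M},
\[
W_n^{(k)}=\Pi_n^Z-B_n\tu k+o_p(1)=O_p(1).
\]
\end{lem}

\begin{proof}
The $i$th residual equals $\sigma_i\ep_i(1+t_i)$, where $t_i:=-x_i^T\tu k/(\sqrt n\,\ep_i)$. Hence
\begin{equation}\label{Wsplit}
W_n^{(k)}=\Pi_n^Z+\frac2{\sqrt n}\sumi Z_i^\ast\log|1+t_i|.
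\end{equation}
Write $\log^-y:=\max(0,-\log y)$. For each $s\in(0,2]$ there is a constant $C_s$ such that
\begin{equation}\label{key}
\big|\log|1+t|-t\,\mathbf 1_{\{s>1\}}\big|\le C_s|t|^s\big(1+\log^-|1+t|\big),\qquad t\ne-1.
\end{equation}
Indeed, the ratio of the two sides is continuous off $\{-1,0\}$ and stays bounded as $t$ tends to $0$, $-1$ or $\pm\infty$.

By Markov's inequality and Assumptions \ref{A2} to \ref{A4}, each of the $2n$ events
\[
\{|Y_i-X_i^T\ta k|<n^{-2/a}\},\qquad\{|\sigma_i\ep_i|>n\}
\]
has probability $O(n^{-2})$, uniformly in $i$. So with probability $1-O(1/n)$, we have $|1+t_i|\ge n^{-1-2/a}$ for all $i\le n$. On that event, \eqref{key} yields
\begin{equation}\label{pathwise}
\frac1{\sqrt n}\sumi\big|\log|1+t_i|-t_i\mathbf 1_{\{s>1\}}\big|
\lesssim n^{\frac{1-s}2}(\log n)\,\|\tu k\|^s\,\frac1n\sumi|\ep_i|^{-s}.
\end{equation}
The right-hand side is $O_p(n^{(1-s)/2}\log n)$ whenever $\E[|\ep_1|^{-s}]<\infty$.

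Taking $s<1$ close to $1$ proves the first claim. Under \eqref{M}, take $s=1+\min(\tau,1)$. Then \eqref{pathwise} is $o_p(1)$, so $\log|1+t_i|$ may be replaced by $t_i$ in \eqref{Wsplit}. Finally,
\[
\frac2{\sqrt n}\sumi Z_i^\ast t_i=-\Big(\frac2n\sumi\frac{Z_i^\ast x_i^T}{\ep_i}\Big)\tu k=-B_n\tu k+o_p(1),
\]
by the weak law of large numbers for the integrable i.i.d.\ variables $1/\ep_i$ with bounded weights.
\end{proof}

Let $\Pi_n^+:=n^{-1/2}\sum_i\sigma_iX_i\ep_i$. The definitions \eqref{init} are equivalent to
\begin{equation}\label{normal0}
\frac{X^TX+\Psi_n}{n}\,\tu0=\Pi_n^+-\frac{\Psi_n\alpha_0}{\sqrt n},\qquad
\frac{Z^{\ast T}Z^\ast+\Omega_n^\ast}{n}\,\tv0=W_n^{(0)}-\frac{\Omega_n^\ast\beta_0^\ast}{\sqrt n}.
\end{equation}
As in \eqref{clt},
\begin{equation}\label{joint}
\begin{pmatrix}\Pi_n^+\\ \Pi_n^X\end{pmatrix}\cil
N\left(0,\begin{pmatrix}\Sigma_+^X&\Sigma^X\\ \Sigma^X&\Sigma_-^X\end{pmatrix}\right).
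\end{equation}
The matrix in the first equation of \eqref{normal0} tends to $\Sigma^X$, which proves (a). Under the conditions of (b), Lemma \ref{lemlog} now applies with $k=0$, and the second equation reads $(\SZ+o(1))\tv0=W_n^{(0)}+o(1)$. This proves (b), with $\delta=1/2-c$, and also (c). \qed

\section{Proof of Theorem \ref{thm2}}\label{secB}
One lemma covers both updates \eqref{stepa} and \eqref{stepb}. In it, null coordinates are those of $\theta_0$.

\begin{lem}\label{lemridge}
Suppose that
\[
\big(G_n+n^{-1}K_nT(\bar\theta_n)\big)\hat\theta_n=G_n\theta_0+n^{-1/2}W_n,
\]
where $\bar\theta_n\cip\theta_0$, $G_n\cip\Sigma\succ0$, $K_n\succeq0$ is diagonal with $K_n/\sqrt n\to0$, and $W_n=O_p(r_n)$ with $r_n\ge1$. Put $w_n:=\sqrt n(\hat\theta_n-\theta_0)$, $\bar w_n:=\sqrt n(\bar\theta_n-\theta_0)$ and $Q_n:=K_nT_\circ(\bar w_n)$. Then
\[
w_n=O_p(r_n),\qquad w_n=(\Sigma+Q_n)^{-1}W_n+o_p(r_n),\qquad Q_nw_n=O_p(r_n).
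\]
\end{lem}

\begin{proof}
We have $n^{-1}K_nT(\bar\theta_n)=Q_n+R_n$, where $R_n$ is supported on the non-null coordinates and is therefore $o_p(n^{-1/2})$. Since $Q_n\theta_0=0$, the equation becomes
\begin{equation}\label{lin}
(\Sigma+Q_n)w_n=W_n+\rho_n,\qquad \rho_n:=(\Sigma-G_n-R_n)w_n-\sqrt nR_n\theta_0.
\end{equation}
Here $\|\rho_n\|\le o_p(1)(1+\|w_n\|)$, and $Q_n\succeq0$ gives
\begin{equation}\label{inv}
\|(\Sigma+Q_n)^{-1}\|\le\|\Sigma^{-1}\|.
\end{equation}
Thus $\|w_n\|\le O_p(r_n)+o_p(1)\|w_n\|$, so $w_n=O_p(r_n)$ and $\rho_n=o_p(r_n)$. The other two claims are now read off \eqref{lin}.
\end{proof}

We apply the lemma to the two updates in turn. Of $\Lambda_n$, Steps 1 and 2 require only $\Lambda_n/\sqrt n\to0$.

\medskip\noindent\textbf{Step 1: updating $\alpha$.}
Suppose that $\ta{k-1}$ and $\tb{k-1}$ are consistent, and let $h:=\beta_0-\tb{k-1}$. Then \eqref{stepa} has the form of Lemma \ref{lemridge}, with $K_n=\Lambda_n$ and
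\[
G_n=\frac1n\sumi x_ix_i^Te^{Z_i^Th},\qquad W_n=\frac1{\sqrt n}\sumi x_i\ep_ie^{Z_i^Th}.
\]
As $\max_i|Z_i^Th|\cip0$, we have $G_n\cip\Sigma_-^X$. Expanding the exponential, with $\otimes m$ denoting the Kronecker power, gives
\[
W_n-\Pi_n^X=\sum_{m\ge1}\frac{A_{nm}h^{\otimes m}}{m!},\qquad
A_{nm}:=\frac1{\sqrt n}\sumi\ep_i\,x_i(Z_i^{\otimes m})^T.
\]
Let $C$ bound all $\|x_i\|$ and $\|Z_i\|$. The errors are orthonormal in $L^2$, so the Frobenius norm satisfies $\E[\|A_{nm}\|_F^2]\le C^{2m+2}$. On $\{\|h\|\le1\}$,
\[
\|W_n-\Pi_n^X\|\le\|h\|\sum_{m\ge1}\frac{\|A_{nm}\|_F}{m!},
\]
and the last sum has expectation at most $Ce^C$. Hence $W_n=\Pi_n^X+o_p(1)$. Lemma \ref{lemridge} with $r_n=1$ and \eqref{inv} give
\begin{equation}\label{ukn}
\tu k=\Big(\Sigma_-^X+\Lambda_nT_\circ(\tu{k-1})\Big)^{-1}\Pi_n^X+o_p(1)=O_p(1).
\end{equation}
In particular, $\ta k$ is consistent. By induction from Theorem \ref{thm1}(a), \eqref{ukn} holds at each of the first $k$ iterations whenever $\tb0,\dots,\tb{k-1}$ are consistent.

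\medskip\noindent\textbf{Step 2: updating $\beta$.}
Assume the conditions listed in (b), and suppose that $\tbs{k-1}$ is consistent and $\tu k=O_p(1)$. Then \eqref{stepb} has the form of Lemma \ref{lemridge}, with $K_n=\Gamma_n^\ast$, $G_n=Z^{\ast T}Z^\ast/n$ and $W_n=W_n^{(k)}$. By Lemma \ref{lemlog}, we may take $r_n=n^\delta$ for any $\delta>0$. This gives \eqref{ratek}, and so $\tbs k$ is consistent. Under \eqref{M} we may take $r_n=1$, which with \eqref{inv} gives \eqref{vk}.

Starting from Theorem \ref{thm1} and alternating Steps 1 and 2, we obtain (b) and \eqref{vk} for every $k$.

\medskip\noindent\textbf{Step 3: passing to the limit in the tuning matrices.}
To deduce \eqref{uk} from \eqref{ukn}, we use the map
\[
F(K,w,\pi):=(\Sigma_-^X+KT_\circ(w))^{-1}\pi,\qquad K\succeq0\text{ diagonal},
\]
which is continuous wherever $w$ has no zero coordinate. By \eqref{normal0} and \eqref{joint}, $(\tu0,\Pi_n^X)$ converges in law to a jointly Gaussian pair $(U_0,\Pi)$, each member of which has a non-singular covariance matrix. Write this pair as an affine function of a standard Gaussian vector $g$, and set $U_j:=F(\Lambda_0,U_{j-1},\Pi)$.

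We claim that each coordinate of each $U_j$ is a rational function of $g$ that is not identically zero. Avoiding finitely many hyperplanes, choose $g_0$ so that every coordinate of $U_0$ and of $(\Sigma_-^X)^{-1}\Pi$ has non-zero slope on the ray $g=tg_0$. Suppose that the coordinates of $U_{j-1}$ are rational and tend to $\pm\infty$ as $t\to\infty$, as those of $U_0$ do. Then $U_j$ is rational by Cramer's rule. Moreover $T_\circ(U_{j-1})\to0$, so $U_j/t$ and $(\Sigma_-^X)^{-1}\Pi/t$ have the same limit. The coordinates of $U_j$ therefore tend to $\pm\infty$ too, and the claim follows by induction.

A non-zero polynomial vanishes only on a Lebesgue null set, so almost surely no $U_j$ has a zero coordinate. The continuous mapping theorem and \eqref{ukn} now give, successively for $j=1,\dots,k$,
\begin{gather*}
F(\Lambda_n,\tu{j-1},\Pi_n^X)-F(\Lambda_0,\tu{j-1},\Pi_n^X)\cip0,\\
(\tu j,\Pi_n^X)\cil(U_j,\Pi).
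\end{gather*}
This proves \eqref{uk} and identifies $U_k$ as the weak limit of $\tu k$.

Finally, if $B_n\to0$, the terms containing $B_n$ in \eqref{v0} and \eqref{vk} are $o_p(1)$ by \eqref{inv}. For $\nu>0$, the argument just given applies to $(\tv0,\Pi_n^Z)$, $\SZ$ and $\Gamma_n^\ast$, and yields \eqref{vk0}. For $\nu=0$, we have $\Pi_n^Z=0$ almost surely, and both \eqref{vk} and \eqref{vk0} say that $\tv k=o_p(1)$. \qed

\section{Proof of Theorem \ref{thm3}}\label{secC}
Steps 1 and 2 of Appendix \ref{secB} apply under the hypotheses of (a) and (b) respectively, and together they give the consistency asserted in (b). In Lemma \ref{lemridge}, write $K_n=\diag(\kappa_{nj})$. The bound $Q_nw_n=O_p(r_n)$ says that $\kappa_{nj}w_{nj}/\bar w_{nj}^2=O_p(r_n)$ for each null $j$. In both steps we also have $\bar w_n=O_p(r_n)$, by the preceding iteration or by Theorem \ref{thm1}. Therefore
\[
\frac{\|\hat\theta_{n\circ}\|}{\|\bar\theta_{n\circ}\|}
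\le\max_{j\text{ null}}\frac{|w_{nj}|}{|\bar w_{nj}|}
=O_p\Big(\frac{r_n^2}{\min_j\kappa_{nj}}\Big).
\]
For (a), take $K_n=\Lambda_n$ and $r_n=1$. For (b), take $K_n=\Gamma_n^\ast$ and $r_n=n^{c/2}$, where $c=0$ is allowed under \eqref{M}. \qed

\end{document}
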